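# Fixed-Time Arrival on the Boundary of the Safe Set: A Touchdown Law for the Quadratic Program with Multiplicative Slacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-time Quadratic Program (QP) of Garg, Arabi and Panagou relaxes its convergence and safety constraints with multiplicative slack variables. Its settling-time estimates require a bounded convergence slack. We ask what the closed loop does when the goal can be reached only on the boundary of the safe set, as in landing or docking. First, for control-affine systems with bounded inputs, we give a pointwise condition on the data that bounds the arrival time without bounding the slacks. Then we study an isolated contact point of the goal and safe sets. Near it, the system is assumed fully actuated and able to hover with an input margin, and the goal and barrier functions are assumed semialgebraic or analytic. With no constraint qualification, every strictly safe solution that starts nearby arrives in finite time and does not touch the boundary earlier. If the fixed-time parameter $\mu$ also exceeds a geometric threshold, both slacks are unbounded and the clearance is asymptotically proportional to the $P$-th power of the goal function. Here $P$ lies in a finite set of rationals that is independent of the dynamics, the input bounds and the weights. The remaining time is then asymptotically $1+\nu P^2$ times its nominal value, where $\nu$ is the ratio of the slack weights. For $\mathcal C^\infty$ data, finite-time arrival can fail.

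## 1 Introduction

In landing, docking and grasping, the task ends on the surface that the controller must not cross. A Control Barrier Function (CBF) with a fixed linear gain [2] is poorly suited to such tasks. With gain $k$, the clearance decays no faster than $e^{-kt}$. A goal with clearance $\varepsilon$ therefore takes time at least of order $k^{-1}\log(1/\varepsilon)$, and a goal on the boundary is never reached.

The authors of [1] combine a CBF with a fixed-time Lyapunov inequality [3, 4] in a QP with input constraints. Their convergence constraint requests a relative decay rate that tends to infinity at the goal, and their barrier gain is a decision variable with a quadratic cost. At a boundary goal these two features compete, and both slack variables may diverge. The estimates in [1, Theorems 2 and 3] are expressed through the supremum of the convergence slack, so they give no information in that case.

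Optimized barrier gains are also studied under the name *optimal-decay CBFs*. Pointwise feasibility is shown in [5], Lipschitz continuity and forward invariance in [6], and extensions to infinitely many constraints and to matrix constraints in [7, 8]. These results concern safety rather than arrival times. Finite-time contact has been obtained with controllers designed for the purpose, namely an enlarged safe set with a tuned margin in [9] and time-varying gains that blow up in [10]. Recent finite- and prescribed-time designs under input bounds use strengthened or time-varying reach constraints [11, 12]. The universal formulas for safe stabilization in [13] place the equilibrium in the interior of the safe set.

We ask whether the time-invariant QP of [1], left unchanged, reaches a boundary goal, and how much time the competition between its slacks costs. We are not aware of earlier work on this question. The contributions are the following.

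- For general control-affine systems, a pointwise condition on the data gives safety and an arrival-time bound, even if the slacks are unbounded (Theorem 1). Let $\nu$ be the ratio of the slack weights and $T_{ud}$ the user-defined time. For a fully actuated system with available speed $c$, a convex barrier, the goal function $\|x-p\|^2$ and a large enough linear weight, the bound is $(1+\nu/4)T_{ud}+4\|x(0)-p\|/c$. It holds for every safe $p$, including boundary points (Corollary 1).
- Near an isolated contact point, with full actuation, a hovering margin and semialgebraic or analytic goal and barrier functions, arrival occurs in finite time for all positive weights. No convexity or constraint qualification is needed (Theorem 2). This is false for $\mathcal C^\infty$ data (Section 6.2).
- In the same setting, for $\mu$ above a geometric threshold, we determine the terminal behavior of every nearby solution (Theorem 3). The clearance follows a power law with an exponent $P$ from a finite set of rationals, and the limiting delay factor is exactly $1+\nu P^2$.

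The last result is the main one. Its proof adapts the characteristic exponents and asymptotic critical values that Kurdyka, Mostowski and Parusiński [14] used for analytic gradient flows.

**Organization.** Section 2 states the problem and Section 3 collects the tools. Section 4 proves the arrival-time bounds, and Section 5 the touchdown law. Section 6 works out three examples and Section 7 concludes. A geometric lemma is proved in the appendix.

## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max\{s,0\}$, and $L_fh$ for a Lie derivative. Consider

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U, \tag{1}$$

where $f,g$ are continuous and $\mathcal U\subset\mathbb R^m$ is a nonempty compact convex polytope. The goal set is $S_G=\{h_G\le0\}$ and the safe set is $S_S=\{h_S\le0\}$, with $h_G,h_S\in\mathcal C^1$. We allow $S_G$ to be a single point. Put

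$$V=h_G,\qquad b=-h_S,\qquad \Omega=\{x\mid V(x)>0,\ b(x)>0\}.$$

We call $b$ the *clearance*. On $\Omega$, the QP of [1] reads

$$
\begin{aligned}
\min_{v\in\mathcal U,\ \delta_1,\delta_2\in\mathbb R}\quad&\tfrac12v^TH_uv+\tfrac12w_1\delta_1^2+q_1\delta_1+\tfrac12w_2\delta_2^2\\
\text{s.t.}\quad&L_fV+L_gV\,v\le\delta_1V-\alpha V^{1+1/\mu}-\alpha V^{1-1/\mu},\\
&L_fh_S+L_gh_S\,v\le-\delta_2h_S .
\end{aligned}\tag{2}
$$

Here $H_u$ is diagonal and positive definite, $w_1,w_2,q_1,T_{ud}>0$, $\mu>1$, and $\alpha=\mu\pi/(2T_{ud})$. Define

$$\nu=\frac{w_2}{w_1},\qquad q=\frac{q_1}{w_1},\qquad R=\frac{H_u}{w_1},\qquad M=\frac14\max_{u\in\mathcal U}u^TRu,$$

$$a(s)=\alpha\big(s^{1/\mu}+s^{-1/\mu}\big),\qquad A(s)=a(s)+q .$$

We abbreviate $A(V(x))$ to $A$. The *nominal time to go* is the time that $\dot V=-a(V)V$ needs to reach zero from level $s$, which is [4]

$$T_0(s)=\int_0^s\frac{d\xi}{\xi\,a(\xi)}=\frac{2T_{ud}}{\pi}\arctan\big(s^{1/\mu}\big)<T_{ud}. \tag{3}$$

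A *solution* is a maximal solution $x:[0,T)\to\Omega$ of (1) under the optimal input $v^\star(x)$ of (2). Solutions need not be unique, and our statements hold for all of them.

**Definition 1.** A solution *arrives safely at time $T$* if $T<\infty$ and $x(t)$ converges to a point of $S_G\cap S_S$ as $t\to T$.

Such a solution has positive clearance at every earlier time. We do not consider the motion after arrival.

**Problem 1.** When $S_G$ need not meet $\{b>0\}$, decide whether solutions arrive safely, and compare the remaining time $T-t$ with $T_0(V(x(t)))$.

## 3 Preliminaries

### 3.1 Elimination of the slack variables

On $\Omega$ let $G=-\log V$ and $B=-\log b$. Their rates under an input $u$ are

$$\sigma(u)=\nabla G\cdot(f+gu),\qquad \rho(u)=\nabla B\cdot(f+gu).$$

Write $\sigma^\star=\sigma(v^\star)$ and $\rho^\star=\rho(v^\star)$, and set

$$\lambda=(A-\sigma^\star)_+,\qquad r=(\rho^\star)_+ .$$

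**Lemma 1.** *On $\Omega$, the input $v^\star$ is continuous and is the unique minimizer over $\mathcal U$ of*

$$J(v)=v^TRv+(A-\sigma(v))_+^2+\nu\,\rho(v)_+^2 .$$

*The optimal slacks are $\delta_1^\star=\lambda-q$ and $\delta_2^\star=r$. For every $u\in\mathcal U$,*

$$\lambda\,(\sigma(u)-\sigma^\star)-\nu r\,(\rho(u)-r)\le M. \tag{4}$$

*Proof.* The constraints of (2) are $\delta_1\ge a(V)-\sigma(v)$ and $\delta_2\ge\rho(v)$. After multiplication by $2/w_1$, the cost is $v^TRv+(\delta_1+q)^2+\nu\delta_2^2-q^2$. Minimizing over the slacks gives $J-q^2$ and the stated slack values.

The function $J$ is continuous in $(x,v)$ and strictly convex in $v$. Since $\mathcal U$ is compact and convex, the minimizer is unique and continuous in $x$. The first-order optimality condition is

$$\lambda(\sigma(u)-\sigma^\star)-\nu r(\rho(u)-\rho^\star)\le v^{\star T}R(u-v^\star).$$

The right side is at most $u^TRu/4\le M$, and $r\rho^\star=r^2$. ∎

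The last term of $J$ is a one-sided version of the local metric used in affine-scaling methods [15].

**Lemma 2.** *Let $x:[0,T)\to\Omega$ be a bounded solution along which $V\le V(x(0))$, $\sigma^\star\ge\psi_1(V)$ and $r\le\psi_2(V)$, where $\psi_1>0$ and $\psi_2$ are continuous on $(0,V(x(0))]$. If*

$$I=\int_0^{V(x(0))}\frac{ds}{s\,\psi_1(s)}<\infty,$$

*then the solution arrives safely at a time $T\le I$.*

*Proof.* Integrating $\dot V\le-V\psi_1(V)$ gives $T\le I$. The velocity is bounded, so $x(t)$ has a limit $x_T\in S_S$. Suppose $V(x_T)>0$. Then $\dot B\le\psi_2(V)$ is bounded above, so $b(x_T)>0$ and $x_T\in\Omega$. Peano's theorem extends the solution, contradicting maximality. ∎

### 3.2 Definable sets

*Definable* will mean globally subanalytic. Semialgebraic functions are definable, and so are restrictions to a closed ball of functions that are analytic near that ball. We use the following standard facts [16, 17].

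- **(F1)** Definability is preserved by Boolean operations, projections, derivatives and suprema. Every definable family of nonempty sets has a definable selection. Every point in the closure of a definable set is the limit of a definable arc in the set (curve selection).
- **(F2)** Near $0$, a definable function $\phi$ on $(0,\varepsilon)$ is a convergent Puiseux series. Unless it vanishes identically there, $\phi(t)=kt^e(1+O(t^\omega))$ and $t\phi'(t)/\phi(t)\to e$, for some $k\ne0$, $e\in\mathbb Q$ and $\omega>0$.
- **(F3)** Over a small interval $(0,s_0)$, a bounded definable subset of $\mathbb R^2$ is a finite union of *cells*: graphs of definable functions and open bands between two such graphs.
- **(F4)** For a definable family of maps from intervals to $\mathbb R^n$, there is an $N$ with the following property. After finitely many points are removed, each interval splits into at most $N$ pieces on which the map is $\mathcal C^1$ and every coordinate is monotone and of constant sign.
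- **(F5)** If a continuous definable function $\phi\ge0$ on a compact definable set vanishes only at the origin, then $\|x\|\le C\phi(x)^\theta$ on that set for some $C,\theta>0$ (Łojasiewicz inequality).

## 4 Arrival-time bounds with unbounded slacks

### 4.1 Motivating example

Let $\dot x=u$ with $|u|\le u_M$, and take $h_S=-x$ and $h_G=x+\min\{x,0\}^2$. The goal set $[-1,0]$ meets the safe set $[0,\infty)$ only at the origin. For $x>0$ we have $\sigma=\rho=-v/x$. Wherever the input is not saturated, Lemma 1 gives

$$\sigma^\star=\delta_2^\star=\frac{A(x)}{1+\nu+Rx^2},\qquad \delta_1^\star=\frac{(\nu+Rx^2)A(x)}{1+\nu+Rx^2}-q .$$

The function $xA(x)$ is bounded on $(0,x(0)]$, so there is no saturation if $u_M$ is large. Both slacks tend to infinity at the origin. Nevertheless, the arrival time is finite:

$$T=\int_0^{x(0)}\frac{1+\nu+Rs^2}{s\,A(s)}\,ds\ \longrightarrow\ (1+\nu)\,T_0(x(0))\qquad\text{as }R,q\to0. \tag{5}$$

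The convergence slack removes only a fraction of the requested rate. The next theorem controls this fraction in general.

### 4.2 A condition on the data

**Theorem 1.** *Suppose $D=\{x\in\Omega\mid V(x)\le V_0\}$ is bounded. Let $\kappa\ge0$, and let $\varphi$ be continuous on $(0,V_0]$ with*

$$\frac{M}{A(s)}<\varphi(s)\le\frac{A(s)}{1+\nu\kappa^2}.$$

*Suppose that for each $x\in D$ some $u\in\mathcal U$ satisfies*

$$\sigma(u)\ge2\varphi(V),\qquad\rho(u)\le2\kappa\,\varphi(V). \tag{6}$$

*Then $\sigma^\star\ge\varphi(V)-M/A$ on $D$. Every solution starting in $D$ arrives safely at a time*

$$T\le\int_0^{V(x(0))}\frac{ds}{s\,\big(\varphi(s)-M/A(s)\big)},$$

*provided that the integral is finite.*

*Proof.* Fix $x\in D$ and suppose $\sigma^\star=\varphi-d$ with $d>0$. Then $\lambda=A-\varphi+d$. By (4) and (6),

$$(A-\varphi+d)(\varphi+d)\le M+\nu r(2\kappa\varphi-r)\le M+\nu\kappa^2\varphi^2 .$$

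The left side equals $(A-\varphi)\varphi+dA+d^2$, and $(A-\varphi)\varphi\ge\nu\kappa^2\varphi^2$. Hence $d\le M/A$, which proves the rate bound. In particular $V$ decreases, so solutions remain in $D$.

Optimality also gives $\nu r^2\le J(v^\star)\le J(u)\le4M+A^2+4\nu\kappa^2\varphi^2$. Lemma 2 completes the proof. ∎

Condition (6) can be checked without solving the QP, and the input in it need not depend continuously on $x$.

### 4.3 Convex safe sets

**Corollary 1.** *Let $h_S$ be convex, let $D=\{x\in\Omega\mid V\le V_0\}$ be bounded, and let $c,\kappa,C,\theta>0$. Suppose that for each $x\in D$:*

1. *the set $f(x)+g(x)\mathcal U$ contains all vectors of norm at most $c$;*
2. *some $z\in S_S$ satisfies $\nabla V(x)\cdot(z-x)\le-V(x)/\kappa$ and $\|z-x\|\le CV(x)^\theta$.*

*If $q^2\ge(1+\nu\kappa^2)M$ and $q\ge4\kappa CMV_0^\theta/c$, then every solution starting in $D$ arrives safely at a time*

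$$T\le(1+\nu\kappa^2)\,T_{ud}+\frac{4\kappa C}{c\,\theta}V(x(0))^\theta . \tag{7}$$

*Proof.* Take

$$\varphi(s)=\min\Big\{\frac{A(s)}{1+\nu\kappa^2},\ \frac{c}{2\kappa Cs^\theta}\Big\}.$$

The velocity $2\kappa\varphi(V)(z-x)$ has norm at most $c$, so some $u\in\mathcal U$ produces it. Condition 2 gives $\sigma(u)\ge2\varphi$. Convexity gives $\nabla h_S(x)\cdot(z-x)\le h_S(z)-h_S(x)\le b(x)$, so $\rho(u)\le2\kappa\varphi$.

Since $M/A\le M/q$, the two conditions on $q$ imply

$$\varphi(s)-\frac M{A(s)}\ge\min\Big\{\frac{a(s)}{1+\nu\kappa^2},\ \frac c{4\kappa Cs^\theta}\Big\}.$$

Theorem 1 and (3) now give (7). ∎

For $V=\|x-p\|^2$ with any $p\in S_S$, condition 2 holds with $z=p$, $\kappa=\theta=1/2$ and $C=1$. Then

$$T\le\Big(1+\frac\nu4\Big)T_{ud}+\frac{4\|x(0)-p\|}{c},$$

whatever the dimension, the shape of the convex safe set and the clearance of $p$.

For any convex $V$, the gradient inequality in condition 2 holds with $\kappa=1$ and any $z\in S_G\cap S_S$. The resulting coefficient $1+\nu$ in (7) cannot be reduced. To see this in Section 4.1, take $x(0)$ large, then $u_M$ large, then $q$ small, then $R$ small, and apply (5).

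## 5 Main results

### 5.1 Arrival without a constraint qualification

We now drop convexity and place the contact point at the origin.

**Assumption 1.** $V(0)=b(0)=0$. On some closed ball $\mathcal B$ centered at the origin, $V$ and $b$ are definable, and $V>0$ on $(S_S\cap\mathcal B)\setminus\{0\}$.

**Assumption 2.** The matrix $g(0)$ has rank $n$, and $f(0)+g(0)u_0=0$ for some $u_0$ in the interior of $\mathcal U$.

Assumption 1 covers a point goal on the boundary as well as a goal set that touches the safe set from outside. The gradients of $V$ and $b$ may vanish at the origin. The functions $f$ and $g$ need not be definable.

Let $\Omega_0=\Omega\cap\operatorname{int}\mathcal B$. By (F5), we can fix $\theta>0$ such that

$$\|x\|\le CV(x)^\theta\qquad\text{on }S_S\cap\mathcal B. \tag{8}$$

From here on, $C$ denotes positive constants that may change from line to line.

For small $x$ and $w$, the input $u_0+g(x)^\dagger(w-f(x)-g(x)u_0)$ lies in $\mathcal U$ and produces the velocity $w$, where $\dagger$ denotes the pseudoinverse. Hence there is $c>0$ such that every velocity of norm at most $c$ is available near the origin. Maximizing (4) over these velocities gives

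$$c\,\|\lambda\nabla G-\nu r\nabla B\|+\nu r^2\ \le\ M+\lambda\sigma^\star\ \le\ M+\frac{A^2}4 \tag{9}$$

for $x\in\Omega$ near the origin. The last inequality uses $\lambda=(A-\sigma^\star)_+$.

The geometry enters through the following lemma, which is proved in Appendix A.

**Lemma 3.** *Under Assumption 1, the following hold.*

*(a) There is $\varepsilon_0>0$ such that $\|x\|\,\|\nabla G-\tau\nabla B\|+\tau\ge\varepsilon_0$ for all $\tau\ge0$ and all $x\in\Omega_0$ near the origin.*

*(b) For each rational $\eta\in(0,1)$, there are $\omega>0$ and a finite set $\Pi\subset\mathbb Q_{>0}\times\mathbb R$ with the following property. If $x\in\Omega_0$ is near the origin, $\zeta\in\mathbb R$, and*

$$\|x\|\,\|\nabla B-\zeta\nabla G\|\le\|x\|^\eta, \tag{10}$$

*then some $(P,Q)\in\Pi$ satisfies $|\zeta-P|\le V^\omega$ and $|B-PG-Q|\le V^\omega$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold. For any parameters in (2), there is $V_0>0$ such that every solution starting in $D_0=\{x\in\Omega_0\mid V(x)\le V_0\}$ arrives safely at the origin, at a time*

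$$T\le C\big(V(x(0))^{1/\mu}+V(x(0))^\theta\big).$$

*Proof.* We first show that, for some $\varepsilon>0$ and all $x\in\Omega_0$ near the origin,

$$\sigma^\star\ge\varepsilon\min\{A,\ 1/\|x\|\}. \tag{11}$$

This is clear where $\sigma^\star\ge A/2$. Elsewhere $\lambda>A/2$, and we put $\tau=\nu r/\lambda$ and $\Delta=\sigma^\star+M/\lambda$. Dividing (9) by $\lambda$ gives

$$c\,\|\nabla G-\tau\nabla B\|\le\Delta,\qquad \tau^2\le\frac{\nu\Delta}{\lambda}\le\frac{2\nu\Delta}A .$$

By Lemma 3(a), $\varepsilon_0\le\|x\|\Delta/c+\sqrt{2\nu\Delta/A}$. Therefore

$$\sigma^\star\ge\min\Big\{\frac{c\,\varepsilon_0}{2\|x\|},\ \frac{\varepsilon_0^2A}{8\nu}\Big\}-\frac{2M}A .$$

Since $A\to\infty$ as $x\to0$, (11) follows.

By (8), we can choose $V_0$ so small that (9) and (11) hold on $D_0$ and $V>V_0$ on $S_S\cap\partial\mathcal B$. Then $V$ decreases along solutions starting in $D_0$, and they cannot leave $D_0$. On $D_0$ we have $\sigma^\star\ge C^{-1}\min\{V^{-1/\mu},V^{-\theta}\}$ and $\nu r^2\le M+A^2/4$. Lemma 2 applies, and $S_G\cap S_S\cap\mathcal B=\{0\}$. ∎

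### 5.2 The touchdown law

The speed requested near the origin is of order $\|x\|A$, which tends to zero when $\mu>1/\theta$. In this regime the terminal behavior can be determined exactly.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mu>1/\theta$, with $\theta$ as in (8). There is a finite set $\Pi\subset\mathbb Q_{>0}\times\mathbb R$, depending only on $h_G$, $h_S$, $\theta$ and $\mu$, with the following property. For every solution starting in the set $D_0$ of Theorem 2, with arrival time $T$, there is $(P,Q)\in\Pi$ such that*

$$\lim_{t\to T}\frac{b(x(t))}{V(x(t))^P}=e^{-Q},\qquad\lim_{t\to T}\frac{T-t}{T_0(V(x(t)))}=1+\nu P^2 . \tag{12}$$

*Both $\delta_1^\star$ and $\delta_2^\star$ are unbounded above along the solution.*

*Proof.* Fix a rational $\eta$ with $0<\eta<1/\mu$ and $3\eta\le1-1/(\theta\mu)$. Take $\Pi$ and $\omega$ from Lemma 3(b). All estimates below are for $x\in\Omega_0$ sufficiently near the origin.

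There, $A$ is comparable to $V^{-1/\mu}$, and $V\le C\|x\|$ because $V\in\mathcal C^1$. Together with (8) and (11), this gives

$$\|x\|A\le C\|x\|^{3\eta},\qquad \|x\|^\eta A\to\infty\ \text{ as }x\to0,\qquad\sigma^\star\ge\varepsilon A. \tag{13}$$

Since $\dot G=\sigma^\star>0$, we can parametrize the solution by $\ell=G$, which tends to infinity. A prime denotes $d/d\ell$, so $B'=\rho^\star/\sigma^\star$.

*Step 1: two regimes.* Let $\Lambda$ be the set of $\ell$ at which $r>\|x\|^\eta A$. Off $\Lambda$, (13) and (8) give

$$B'\le\|x\|^\eta/\varepsilon\le CV^{\theta\eta}.$$

On $\Lambda$, put $\zeta=\lambda/(\nu r)$. By (9) and (13),

$$\|x\|\,\|\nabla B-\zeta\nabla G\|\le\frac{\|x\|(M+A^2/4)}{c\,\nu r}\le C\|x\|^{1-\eta}A\le C\|x\|^{2\eta}\le\|x\|^\eta .$$

Lemma 3(b) therefore assigns a pair $(P,Q)\in\Pi$ to each large $\ell\in\Lambda$. We call this pair the *label* of $\ell$.

On $\Lambda$ we also have $\rho^\star=r\ge1$ by (13), and $\nu r^2\le M+\nu r\zeta\sigma^\star$ by (9). Hence

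$$B'=\frac r{\sigma^\star}\le\zeta+\frac M{\nu r\sigma^\star}\le\zeta+CV^{1/\mu}.$$

Thus there is a function $\chi(\ell)=Ce^{-\omega_1\ell}$, with $\omega_1>0$, such that for large $\ell$:

$$B'\le\chi\qquad\text{if }\ell\notin\Lambda, \tag{14}$$

$$B'\le P+\chi,\quad|\zeta-P|\le\chi,\quad|B-P\ell-Q|\le\chi\qquad\text{if }\ell\in\Lambda\text{ has label }(P,Q). \tag{15}$$

In particular $\zeta>0$ on $\Lambda$, so $\lambda=A-\sigma^\star$ there. This gives the identity

$$\frac A{\sigma^\star}=1+\nu\zeta B'\qquad\text{on }\Lambda. \tag{16}$$

*Step 2: the label is eventually constant.* The set $\Lambda$ is unbounded. Otherwise (14) would keep $B$ bounded above, whereas $b\to0$.

Let $(P,Q)$ be the lexicographically smallest label that occurs for arbitrarily large $\ell$, and set

$$F(\ell)=B-P\ell-Q .$$

Smaller labels eventually stop occurring. By (15) and the finiteness of $\Pi$, there is $d>0$ such that $F\ge d$ at every large $\ell\in\Lambda$ with a larger label. So, for large $\ell$, a point with $F<d$ is either off $\Lambda$ or has label $(P,Q)$. In both cases $F'\le\chi$.

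Choose a large $\ell_1\in\Lambda$ with label $(P,Q)$ and $\chi(\ell_1)+\int_{\ell_1}^\infty\chi<d$. Since $F(\ell_1)\le\chi(\ell_1)$, the function $F$ cannot reach $d$ afterwards. Consequently, on $[\ell_1,\infty)$ the only label is $(P,Q)$, and $F'\le\chi$.

The function $F(\ell)+\int_\ell^\infty\chi$ is therefore nonincreasing. It tends to zero along $\Lambda$, so $F\to0$. This is the first limit in (12). Moreover $|F'|\le2\chi-F'$, so

$$\int_{\ell_1}^\infty|F'|\,d\ell<\infty . \tag{17}$$

*Step 3: the remaining time.* Put $E=A/\sigma^\star-(1+\nu P^2)$. On $\Lambda$, (15) and (16) give

$$|E|=\nu\,|\zeta F'+P(\zeta-P)|\le C(|F'|+\chi).$$

Off $\Lambda$, the function $E$ is bounded by (13), and $|F'|\ge P/2$ for large $\ell$ by (14). So $|E|\le C|F'|$ there. By (17), $E$ is integrable at infinity. Now

$$T-t=\int_\ell^\infty\frac{d\xi}{\sigma^\star}=(1+\nu P^2)\int_\ell^\infty\frac{d\xi}{A(e^{-\xi})}+\int_\ell^\infty\frac{E(\xi)}{A(e^{-\xi})}\,d\xi .$$

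Because $A(s)/a(s)\to1$ as $s\to0$, the first integral on the right is asymptotic to $T_0(e^{-\ell})\sim(\mu/\alpha)e^{-\ell/\mu}$. The second is at most

$$\alpha^{-1}e^{-\ell/\mu}\int_\ell^\infty|E|=o(e^{-\ell/\mu})$$

in absolute value. This proves the second limit in (12).

Finally, as $\ell\to\infty$ in $\Lambda$, we have $\delta_2^\star=r\to\infty$ by (13), and $\delta_1^\star=\nu\zeta r-q\to\infty$. ∎

**Remark 1.** The set $\Pi$ does not depend on $f$, $g$, $\mathcal U$, the weights or $T_{ud}$. These data can affect only which pair a solution selects. In particular, the limiting delay factor is at least $1+\nu\min_\Pi P^2$, however large the input bounds are.

**Remark 2.** By (12), $b(x(t))$ is asymptotic to a positive multiple of $(T-t)^{\mu P}$. This is the decay produced by the time-varying barrier gain $\mu P/(T-t)$. Gains that blow up at the terminal time are imposed by design in [10]. The QP (2) produces this decay with no clock.

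**Relation to gradient flows.** It is shown in [14] that, along a gradient trajectory of an analytic function $\phi$ tending to the origin, with $\phi(0)=0$, the quotient $\phi/\|x\|^l$ has a nonzero limit for some $l$ in a finite set of rationals. Lemma 3(b) is a two-function analogue of [14, Propositions 4.2 and 5.1], and Step 2 follows the pattern of [14, Section 6]. Lemma 3(a) is a variant of the Bochnak–Łojasiewicz inequality [14, Lemma 4.3]. The trajectory theorems of [14] do not apply here, because the closed loop is merely continuous, may have drift, and may saturate. Inequality (9) replaces the gradient structure, and identity (16) converts the exponent into a delay.

### 5.3 Regular boundary points

At a regular boundary point, the exponent can be computed in the two standard cases.

**Corollary 2.** *In the setting of Theorem 3, suppose $\mathbf n=\nabla b(0)\ne0$.*

*(a) Let $V\in\mathcal C^2$, with $\nabla V(0)=0$ and positive definite Hessian $W$ at the origin, so that one can take $\theta=1/2$ and any $\mu>2$. Then $P=1/2$, the delay factor is $1+\nu/4$, and*

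$$\lim_{t\to T}\frac{x(t)}{\|x(t)\|}=\frac{W^{-1}\mathbf n}{\|W^{-1}\mathbf n\|}.$$

*(b) If $\nabla V(0)\ne0$, then $P=1$ and the delay factor is $1+\nu$.*

*Proof.* In both cases $\|x\|\,\|\nabla G\|$ is bounded away from zero. As $\ell\to\infty$ in $\Lambda$, (10) and (15) therefore give

$$\frac{\nabla b}b=P\,\frac{\nabla V}V+o\Big(\frac{\|\nabla V\|}V\Big). \tag{18}$$

In case (b), this makes $b$ comparable to $V$ along $\Lambda$, so $P=1$ by (12).

In case (a), it makes $b$ comparable to $\|x\|$, and hence to $\sqrt V$, so $P=1/2$. Since $\nabla V=Wx+o(\|x\|)$, (18) also gives the stated direction along $\Lambda$. Now

$$\frac b{\sqrt V}=\frac{\mathbf n\cdot x}{\sqrt{x^TWx/2}}+o(1).$$

By the Cauchy–Schwarz inequality, the quotient on the right has a unique maximizer on the unit sphere, namely the stated direction. So $b/\sqrt V$ tends to the maximum value along $\Lambda$, and by (12) it does so along the whole solution. Compactness of the sphere gives the limit of $x/\|x\|$. ∎

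For $V=\|x\|^2$, every solution starting in $D_0$ thus lands perpendicularly to the boundary, whatever the input weights and whatever the drift allowed by Assumption 2.

## 6 Case Studies

In the first two examples, $\dot x=u$ in $\mathbb R^2$, $\mathcal U=[-1,1]^2$ and $V=\|x\|^2$.

### 6.1 Two delay factors at one goal

Let $\mu>2$ and $b=(x_1^4-x_2^2)(x_1^2-x_2^6)$. Theorem 3 applies with $\theta=1/2$.

On each coordinate axis, $\nabla V$ and $\nabla b$ are parallel to that axis. The transverse input then enters $J$ only through its own cost, so its optimal value is zero. Hence each axis carries solutions.

On the first axis $b=V^3$, and on the second $b=V^4$. The delay factors are $1+9\nu$ and $1+16\nu$. So the exponent can depend on the solution, and it can exceed the values in Corollary 2.

### 6.2 A smooth cusp that prevents arrival

Let $b=e^{-1/x_1^2}-x_2^2$, with the exponential extended by zero at $x_1=0$. This function is $\mathcal C^\infty$, and Assumptions 1 and 2 hold except for definability. A constant input along the first axis reaches the origin in finite time, with positive clearance until then.

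Nevertheless, no solution of the closed loop arrives, for any parameters in (2). On $\Omega$ we have $b\le e^{-1/V}$, that is, $B\ge1/V$. Inequality (9) does not use definability, and near the origin it gives

$$\dot B\le r\le CV^{-1/\mu}\le CB^{1/\mu}.$$

Since $\mu>1$, the function $B$ cannot tend to infinity in finite time, so $V$ cannot tend to zero in finite time. Definability in Theorem 2 therefore cannot be replaced by smoothness.

### 6.3 Soft landing with bounded thrust

Theorem 1 also covers underactuated systems. Let $\dot x_1=x_2$ and $\dot x_2=u$, where $x_1$ is the altitude and $u\in[-1,1]$ is the net acceleration. Take $\mu=3$ and

$$h_S=\min\{x_2,0\}^2-x_1,\qquad V=\tfrac23|x_1|^{3/2}+\tfrac12x_1x_2+\tfrac23|x_2|^3 .$$

By Young's inequality, $V$ is positive definite and has bounded sublevel sets. The goal is rest at zero altitude, which lies on $\partial S_S$. On $S_S$,

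$$\dot V=\sqrt{x_1}\,x_2+\tfrac12x_2^2+u\big(\tfrac12x_1+2x_2|x_2|\big).$$

Consider $u=-\operatorname{sign}(\tfrac12x_1+2x_2|x_2|)$ at a nonzero point of $S_S$.

- If $x_2\ge0$, then $\dot V=-\tfrac12(\sqrt{x_1}-x_2)^2-x_2^2<0$. On the boundary, $\dot h_S=-x_2<0$.
- If $x_2<0$, then $\sqrt{x_1}\ge|x_2|$, so $\dot V\le-x_2^2/2<0$. On the boundary, $u=1$ and $\dot h_S=x_2<0$.

With the input value held fixed, these strict inequalities persist near each point. Away from the boundary, $b$ is locally bounded below by a positive constant. By compactness of $S_S\cap\{V=1\}$, there are $c_0,\kappa>0$ such that every point of this set admits an input with $\dot V\le-2c_0$ and $\dot h_S\le2\kappa c_0b$.

Under the dilation $(x_1,x_2)\mapsto(k^2x_1,kx_2)$, the function $V$ scales by $k^3$, while $\sigma$ and $\rho$ scale by $1/k$. So (6) holds on $\Omega$ with $\varphi(s)=c_0s^{-1/3}$. Choose $T_{ud}$ so that

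$$\alpha\ge\max\big\{(1+\nu\kappa^2)c_0,\ 2MV_0^{2/3}/c_0\big\}.$$

Then $(1+\nu\kappa^2)\varphi\le A$ and $M/A\le\varphi/2$ on $(0,V_0]$. By Theorem 1, every solution with $V(x(0))\le V_0$ lands safely, with zero speed, by time $6V(x(0))^{1/3}/c_0$.

## 7 Conclusions

The QP of [1] can reach a goal on the boundary of the safe set although both of its slacks are unbounded. A pointwise condition on the data bounds the arrival time for general control-affine systems. At an isolated definable contact point, with full actuation and a hovering margin, local arrival always occurs. For $\mu>1/\theta$, the limiting delay factor is then $1+\nu P^2$, with $P$ drawn from a finite set of rationals.

Theorems 2 and 3 are local and concern one barrier function in continuous time. It remains open whether an exact law of this kind holds for several barriers with separate slacks, or for underactuated systems.

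## Appendix A. Proof of Lemma 3

The gradients $\nabla G=-\nabla V/V$ and $\nabla B=-\nabla b/b$ are definable on $\Omega_0$. Let $\gamma$ be a definable arc in $\Omega_0$ with $\gamma(t)\to0$ as $t\to0$. By (F2), $V(\gamma(t))$ and $b(\gamma(t))$ have positive rational leading exponents $e_1$ and $e_2$. Applying (F2) also to the coordinates of $\gamma$, we see that $y(t)=-t\,d\gamma/dt$ satisfies

$$\|y\|\le C\|\gamma\|,\qquad\nabla G(\gamma)\cdot y\to e_1,\qquad\nabla B(\gamma)\cdot y\to e_2 . \tag{A.1}$$

**Part (a).** If the claim fails, curve selection gives a definable arc $(\gamma,\tau)$ with $\gamma\to0$, $\tau\to0$ and $\|\gamma\|\,\|\nabla G-\tau\nabla B\|\to0$. Then $(\nabla G-\tau\nabla B)\cdot y\to0$. By (A.1), the same quantity tends to $e_1>0$, a contradiction.

**Part (b).** Let $Z$ be the definable set of pairs $(x,\zeta)\in\Omega_0\times\mathbb R$ that satisfy (10). Let $\Gamma\subset\mathbb R_{>0}^2$ be its image under $(x,\zeta)\mapsto(V(x),b(x))$. By (F3), over a small interval $(0,s_0)$ the set $\Gamma$ is a finite union of cells. It suffices to find one pair $(P,Q)$ for each cell. Fix a cell, and let $I_s$ be its fiber over $s$, which is a point or an interval.

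*The cell is thin.* By (F1), choose a definable map $(s,\beta)\mapsto(x(s,\beta),\zeta(s,\beta))\in Z$ on the cell, with $V(x(s,\beta))=s$ and $b(x(s,\beta))=\beta$.

Suppose $I_s$ is an interval. Apply (F4) to the family $\beta\mapsto x(s,\beta)$, obtaining at most $N$ pieces, with $N$ independent of $s$. On each piece $G$ is constant and $B=-\log\beta$. Therefore (10) gives

$$\frac1\beta=\big|(\nabla B-\zeta\nabla G)\cdot\partial_\beta x\big|\le\|x\|^{\eta-1}\|\partial_\beta x\|\le\sum_i|x_i|^{\eta-1}|\partial_\beta x_i| ,$$

where the sum omits coordinates that vanish identically on the piece. Each remaining coordinate is monotone and of constant sign, and $|x_i|\le Cs^\theta$ by (8). Its term thus has integral at most $Cs^{\theta\eta}$. Summing over coordinates and pieces,

$$|\log\beta_1-\log\beta_2|\le Cs^{\theta\eta}\qquad\text{for all }\beta_1,\beta_2\in I_s. \tag{A.2}$$

This is trivially true when $I_s$ is a point.

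*The pair $(P,Q)$.* Choose a definable function $\beta(s)\in I_s$. It is positive, and it tends to zero by (8) and $b(0)=0$. By (F2),

$$\beta(s)=e^{-Q}s^P(1+O(s^\omega))$$

for some $P\in\mathbb Q_{>0}$, $Q\in\mathbb R$ and $\omega>0$. After decreasing $\omega$, (A.2) gives $|B-PG-Q|\le CV^\omega$ at all points of $Z$ over the cell with $V$ small.

*The multiplier $\zeta$.* Let $\psi(s)$ be the supremum of $\min\{1,|\zeta-P|\}$ over the points of $Z$ that lie over $\{s\}\times I_s$. This function is bounded and definable, so it has a limit at $0$.

Suppose the limit is positive. By (F1), there is a definable arc $(\gamma(s),\zeta(s))$ in $Z$ over the cell, with $V(\gamma(s))=s$, along which $|\zeta-P|$ is bounded away from zero. For this arc $e_1=1$ and $e_2=P$. By (10) and (A.1),

$$(\nabla B-\zeta\nabla G)\cdot y=P+o(1)-\zeta\,(1+o(1))\longrightarrow0 .$$

Hence $\zeta\to P$, a contradiction. So $\psi\to0$, and (F2) gives $\psi(s)=O(s^\omega)$ after decreasing $\omega$ again.

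Let $\Pi$ consist of the pairs obtained from the finitely many cells. A last decrease of $\omega$ absorbs the constants for $x$ near the origin. ∎
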